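# U-STATISTIC PROCESSES: SHARP VARIATION BOUNDS FOR THE REMAINDER

Claude

*Autonomous unpublished manuscript*

Stute (1994) bounded the $L_p$ norm, $p\ge2$, of the supremum of the degenerate remainder of a U-statistic process of degree two. We show that the bound persists when the supremum is replaced by a weighted square variation over all rectangular grids. In degree $m$, the $l$th cell receives a weight of order $(\ln\ln l)^{-m}$. The inequality holds for every degree and every integrable kernel $h$, as a comparison in increasing convex order with a single randomized U-statistic. For the complete U-statistic process of a continuous distribution we prove two further results. If $h$ is symmetric, the comparison can be reversed. If $h$ is square integrable, the unweighted square variation norm divided by $(2n\ln\ln n)^{m/2}$ converges almost surely to $\|h\|_2$, and for $h\ne0$ the order of the weights cannot be improved. The main tool is a variation inequality for Rademacher sums that is valid in every Banach space.

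*Key words and phrases.* U-statistic processes, square variation, maximal inequalities, decoupling, Bernoulli processes.

**1. Introduction and main results.** Let $X_1,X_2,\dots$ be independent real random variables with common distribution $F$, and let $h\in L_1(F^{\otimes m})$ be a kernel of degree $m\ge1$. Fix a set $D$ of multiindices $\mathbf i=(i_1,\dots,i_m)$ whose entries are pairwise distinct positive integers, and put $D_n=D\cap\{1,\dots,n\}^m$. We call $D$ *complete* if it contains all such multiindices. Our object is the random signed measure

$$R_n(A)=\sum_{\mathbf i\in D_n}\int_A h\;d\big[(\delta_{X_{i_1}}-F)\otimes\cdots\otimes(\delta_{X_{i_m}}-F)\big],\qquad A\subset\mathbb R^m .$$

For $m=2$ and $A=(-\infty,u]\times(-\infty,v]$, this is the error $R_n(u,v)$ made when the U-statistic process

$$\sum_{(i,j)\in D_n}h(X_i,X_j)1_{\{X_i\le u,\,X_j\le v\}}$$

is replaced by its Hájek projection. Theorem 1.1 of Stute (1994) states that, for $D=\{i<j\}$ and $p\ge2$,

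$$\Big\|\sup_{u,v}|R_n(u,v)|\Big\|_p\le C_p\,n\,\|h\|_p .\tag{1.1}$$

Its local version is obtained by multiplying $h$ by the indicator of a quadrant, and the same device applies to our upper bounds. Stute deduced that the supremum is $o(n(\ln n)^\delta)$ almost surely if $p\delta>1$.

The supremum is by now well understood. The kernels $h1_{\{x\le u,y\le v\}}$ form a class of VC type. For such classes, chaining gives maximal inequalities of order $n^{m/2}$ in every degree; see Nolan and Pollard (1987), Arcones and Giné (1993), Sherman (1994) and de la Peña and Giné (1999). It also gives a law of the iterated logarithm [Arcones and Giné (1995)]. Minsker and Yao (2026) treat bounded kernels of growing degree. Refined moment bounds for degenerate U-statistics are due to Giné, Latała and Zinn (2000) and Adamczak (2006).

A supremum controls the error on one rectangle at a time. We ask how large the errors can be when they are squared and added over a grid, which may be arbitrarily fine and may depend on the data. A *grid* is the family of all cells $I^1\times\dots\times I^m$, where each $I^k$ runs through its own finite family of disjoint intervals. Put $L(x)=\ln\ln\max(x,e^e)$. For a finite signed measure $\mu$ on $\mathbb R^m$, set

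$$V_r(\mu)=\sup\Big(\sum_l|\mu(A_l)|^r\Big)^{1/r},\qquad V_*(\mu)=\sup\Big(\sum_l\frac{|\mu(A_l)|^2}{L(l)^m}\Big)^{1/2}.$$

The suprema extend over all grids and all sequences $A_1,A_2,\dots$ of distinct cells of the grid. Both norms dominate the supremum of $|\mu|$ over rectangles. Moreover, as we verify in Section 2,

$$V_r(\mu)\le C\Big(\ln\frac{2r}{r-2}\Big)^{m/2}V_*(\mu),\qquad 2<r<\infty.\tag{1.2}$$

Throughout, $C$ denotes a constant that depends only on $m$ and may change from line to line.

In one parameter, such norms have a long history. Taylor (1972) found the exact variation of Brownian motion. Lépingle (1976) bounded $V_r$, $r>2$, for martingales, and Dudley (1992) did so for the empirical process. Qian (1998) found the order in probability of $V_2$ for the empirical process. Lewko and Lewko (2015) obtained the exact almost sure asymptotics of $V_2$ for i.i.d. partial sums with $2+\delta$ moments. These works are the closest predecessors of the present one.

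For $m\ge2$, the entropy bounds mentioned above do not cover any finite $r$. Indeed, let $1/r+1/r'=1$. Then $V_r(R_n)$ is the supremum of a degenerate U-process over the kernels $h\sum c_l1_{A_l}$ with $\sum|c_l|^{r'}\le1$. Take $h=1$ and $F$ continuous. A grid of $N$ equally likely cells supplies $e^{cN}$ such kernels at mutual $L_2$ distance of order $N^{-1/r'}$. The metric entropy is therefore at least of order $\epsilon^{-r'}$, and its $(m/2)$th power is not integrable at zero.

Our first result shows that (1.1) nevertheless holds for $V_*$. For nonnegative random variables, write $\xi\preceq\zeta$ if $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\zeta)$ for every nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$. Let $(X_i^k)_{i\ge1}$, $1\le k\le m$, be independent copies of the sample, and let $\varepsilon_i^k$ be independent symmetric signs, independent of these copies. Put

$$\mathbf X_{\mathbf i}=(X^1_{i_1},\dots,X^m_{i_m}),\qquad\varepsilon_{\mathbf i}=\varepsilon^1_{i_1}\cdots\varepsilon^m_{i_m},\qquad Z_n=\sum_{\mathbf i\in D_n}\varepsilon_{\mathbf i}h(\mathbf X_{\mathbf i}).$$

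THEOREM 1.1. *Assume $h\in L_1(F^{\otimes m})$.*

(a) *For every $F$, $D$ and $n$,*

$$\max_{k\le n}V_*(R_k)\preceq C|Z_n|,\qquad\max_{k\le n}V_2(R_k)\preceq CL(n)^{m/2}|Z_n|.\tag{1.3}$$

(b) *Assume also that $F$ is continuous, $h$ is symmetric and $D$ is complete. Let $\mathcal Q$ be the grid obtained by cutting each axis into the same $2m$ intervals of equal probability, and let $M_n=\max_{Q\in\mathcal Q}|R_n(Q)|$. Then $|Z_n|\preceq CM_n$. In particular,*

$$M_n\le\max_{k\le n}V_*(R_k)\preceq CM_n .$$

In the situation of (b), the variation over all grids thus has the same $L_p$ norm, up to a factor independent of $n$, $h$, $F$ and $p\ge1$, as the largest of $(2m)^m$ fixed U-statistics. With the supremum in place of $V_*$, part (a) would be a routine consequence of decoupling and Lévy's inequality. The point is that the passage to $V_*$ costs only a constant.

The moment bounds of Giné, Latała and Zinn (2000) and Adamczak (2006) apply to $Z_n$, so they now hold for $V_*$ as well. The simplest bound for $Z_n$ gives the following extension of (1.1).

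COROLLARY 1.1. *Assume $h\in L_p(F^{\otimes m})$ with $1\le p<\infty$. Then, for every $F$ and $D$,*

$$\Big\|\max_{k\le n}V_*(R_k)\Big\|_p\le Cp^{m/2}\,|D_n|^{1/\min(p,2)}\,\|h\|_p .$$

We turn to almost sure behavior. The unweighted square variation has the order that the law of the iterated logarithm allows for a single rectangle. For the complete process of a continuous distribution it has an exact limit.

THEOREM 1.2. *Assume $h\in L_2(F^{\otimes m})$.*

(a) *For every $F$ and $D$, almost surely,*

$$\limsup_{n\to\infty}\frac{V_2(R_n)}{(n\ln\ln n)^{m/2}}\le C\|h\|_2 .$$

(b) *If $F$ is continuous and $D$ is complete, then almost surely*

$$\lim_{n\to\infty}\frac{V_2(R_n)}{(2n\ln\ln n)^{m/2}}=\|h\|_2 .\tag{1.4}$$

*The limit is the same if only grids with at most $n^m$ cells are admitted.*

No symmetry of $h$ is needed here. It follows that the weights in $V_*$ are of the best possible order for each such kernel.

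COROLLARY 1.2. *Let $w$ be positive and nondecreasing with $w(l)=o(L(l)^m)$. Define $V_w$ like $V_*$, with $w(l)$ in place of $L(l)^m$. Under the assumptions of Theorem* 1.2(b), *if $\|h\|_2>0$, then $n^{-m/2}V_w(R_n)\to\infty$ almost surely.*

For $m=2$, the complete remainder is a sum of two measures, each distributed as the remainder for $D=\{i<j\}$. Hence the weights cannot be improved in the setting of (1.1) either.

We prove (1.3) one coordinate at a time. The obstacle is that, after the first step, the sums take values in an $\ell_\infty$-sum of Hilbert spaces, whereas the vector-valued Lépingle inequality of Pisier and Xu (1988) needs finite cotype. We therefore combine the increments with auxiliary random signs instead of adding their squared norms. Such randomized variations are familiar in Banach space theory; see van Neerven and Weis (2009). Lemma 2.2 bounds the one we need in every Banach space. Its proof uses the theorem of Bednorz and Latała (2014), who applied it in a related way to maximal inequalities over VC classes; see also Bednorz (2016).

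REMARK. Theorem 1.1(a) and Corollary 1.1 also hold for i.i.d. vector observations, with the $k$th argument of $h$ reading the $k$th component and centered at the $k$th marginal. The sample $(X_i^k)$ is then drawn from that marginal, and the proofs are unchanged. This covers the moment bound for paired data in Stute's Theorem 1.5. The choice $D=\{1,\dots,n\}\times\{n+1,\dots,n+n'\}$ then covers his two-sample Theorem 1.3.

EXAMPLE 1.1 (Cells chosen from the data). Let $m=2$, let $F$ be continuous and let $h\in L_2(F\otimes F)$. Write $U_n(A)$ for the average of $(h1_A)(X_i,X_j)$ over $1\le i\ne j\le n$, and $\widehat U_n(A)$ for its Hájek projection. By (1.4), almost surely,

$$\sup_{\mathcal G}\Big(\sum_{A\in\mathcal G}\big(U_n(A)-\widehat U_n(A)\big)^2\Big)^{1/2}=\big(2\|h\|_2+o(1)\big)\frac{\ln\ln n}{n},$$

where $\mathcal G$ runs through all grids. So a whole table of U-statistics may be linearized with this Euclidean error, however its rows and columns were selected.

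**2. Proofs.** The variation norms may be computed from intervals $(a,b]$ with rational endpoints, so they are measurable. The relation $\preceq$ is transitive, and it holds whenever it holds conditionally on some $\sigma$-field. If $\xi_j\preceq\zeta$ for $j\le N$, then $\sum_j\xi_j\preceq N\zeta$ by convexity. Also, for $K\ge1$,

$$\mathbb P(\xi>s)\le K\,\mathbb P(\zeta\ge s)\ \text{ for all }s>0\quad\Longrightarrow\quad\xi\preceq K\zeta,\tag{2.1}$$

since we may assume $\Phi(0)=0$, and then $K\Phi(x)\le\Phi(Kx)$.

Let $\varepsilon$ be a vector of $n$ independent symmetric signs, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. We use the following known results.

(A) *Decoupling* [de la Peña (1992); de la Peña and Giné (1999), Theorem 3.1.1]. For integrable kernels $g_{\mathbf i}$ with values in a separable Banach space,

$$\Big\|\sum_{\mathbf i\in D_n}g_{\mathbf i}(X_{i_1},\dots,X_{i_m})\Big\|\preceq C\Big\|\sum_{\mathbf i\in D_n}g_{\mathbf i}(\mathbf X_{\mathbf i})\Big\|.$$

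If $D$ is complete and $g_{\mathbf i}=g$ is symmetric, the two sums may be interchanged.

(B) *Convex concentration* [Talagrand (1988)]. If $\varphi$ is convex and $\lambda$-Lipschitz on Euclidean space $\mathbb R^n$, and $a$ is the mean or a median of $\varphi(\varepsilon)$, then $\|\varphi(\varepsilon)-a\|_q\le C\lambda\sqrt q$ for $q\ge2$.

(C) *The Bernoulli theorem* [Bednorz and Latała (2014), Theorem 1.1]. Every bounded $T\subset\mathbb R^n$ is contained in a set $T_1+T_2$ with

$$\sup_{t\in T_1}\|t\|_1+\mathbb E\sup_{t\in T_2}\langle t,\gamma\rangle\le C\,\mathbb E\sup_{t\in T}\langle t,\varepsilon\rangle .$$

(D) *The majorizing measure theorem, combined with chaining* [Talagrand (1987); Talagrand (2014), Chapter 2]. If a random vector $\eta$ satisfies $\|\langle t,\eta\rangle\|_q\le\sqrt q\,\|t\|_2$ for all $t\in\mathbb R^n$ and $q\ge2$, then for every $T\subset\mathbb R^n$,

$$\Big\|\sup_{s,t\in T}\langle t-s,\eta\rangle\Big\|_2\le C\,\mathbb E\sup_{t\in T}\langle t,\gamma\rangle .$$

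In Lemmas 2.1–2.3, $\mathcal I=(I_1,I_2,\dots)$ runs through the finitely many sequences of disjoint nonempty intervals of $\{1,\dots,n\}$, listed in any order. The first lemma is a form of Taylor's (1972) upper bound.

LEMMA 2.1. *For $t\in\mathbb R^n$,*

$$\mathbb E\max_{\mathcal I}\sum_l\frac1{L(l)}\Big(\sum_{i\in I_l}\varepsilon_it_i\Big)^2\le C\|t\|_2^2 .$$

PROOF. Let $\|t\|_2=1$. By Jensen's inequality, replacing $\varepsilon$ by $\gamma$ costs a factor $\pi/2$. The variables $\gamma_it_i$ are distributed as consecutive increments of a Brownian motion $W$. So it suffices to bound $\mathbb E\sup\sum_lW(I_l)^2/L(l)$ over disjoint subintervals of $(0,1]$.

For $j\ge0$ and $0\le k<2^j$, let $\omega_{jk}$ be the oscillation of $W$ on $J_{jk}=(k2^{-j},(k+2)2^{-j}]$. Since $\mathbb P(\omega_{jk}^2>2^{-j}x)\le2e^{-x/16}$, the variables

$$\xi_{jk}=\big(\omega_{jk}^2-32\cdot2^{-j}\ln(j+2)\big)_+$$

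satisfy $\mathbb E\xi_{jk}\le32\cdot2^{-j}(j+2)^{-2}$. Thus $\mathbb E\sum_{j,k}\xi_{jk}\le C$.

Define $j_l$ by $2^{-j_l-1}<|I_l|\le2^{-j_l}$, and assign $I_l$ to an interval $J_{j_lk}$ containing it. No $J_{jk}$ is used more than three times, so

$$\sum_l\frac{W(I_l)^2}{L(l)}\le3\sum_{j,k}\xi_{jk}+64\sum_l|I_l|\frac{\ln(j_l+2)}{L(l)} .$$

If $|I_l|\ge l^{-4}$, the $l$th term of the last sum is at most $C|I_l|$. Otherwise it is at most $C|I_l|^{1/2}\le Cl^{-2}$. Hence this sum is bounded by $C$. □

Let $\sigma_1,\sigma_2,\dots$ be further independent symmetric signs. Put $f_i^{\mathcal I}=\sigma_lL(l)^{-1/2}$ if $i\in I_l$, and $f_i^{\mathcal I}=0$ if $i$ lies in no $I_l$. Note that $|f_i^{\mathcal I}|\le1$.

LEMMA 2.2. *Let $x_1,\dots,x_n$ belong to a real Banach space, and set*

$$\Lambda(y)=\max_{\mathcal I}\Big(\mathbb E_\sigma\Big\|\sum_if_i^{\mathcal I}y_ix_i\Big\|^2\Big)^{1/2},\qquad S=\Big\|\sum_i\varepsilon_ix_i\Big\| .$$

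*Then $\Lambda(\varepsilon)\preceq CS$ with an absolute constant $C$.*

PROOF. *Step* 1: *the second moment.* Let $\mathcal I(\varepsilon)$ attain the maximum in $\Lambda(\varepsilon)$, and put $\eta_i=f_i^{\mathcal I(\varepsilon)}\varepsilon_i$. Then $|\eta_i|\le1$ and

$$\mathbb E\Lambda(\varepsilon)^2=\mathbb E\Big\|\sum_i\eta_ix_i\Big\|^2 .$$

We claim that $\eta$ is subgaussian, although $\mathcal I(\varepsilon)$ depends on $\varepsilon$. Fix $t\in\mathbb R^n$ and $q\ge2$, and consider the seminorm

$$\varphi(y)=\max_{\mathcal I}\Big(\mathbb E_\sigma\Big|\sum_if_i^{\mathcal I}y_it_i\Big|^q\Big)^{1/q}.$$

Khintchine's inequality in $\sigma$ and Lemma 2.1 give $\mathbb E\varphi(\varepsilon)\le C\sqrt q\,\|t\|_2$. By the Cauchy–Schwarz inequality, the Lipschitz constant of $\varphi$ is at most $\|t\|_2$, whatever the value of $q$. Therefore (B) yields

$$\|\langle t,\eta\rangle\|_q\le\|\varphi(\varepsilon)\|_q\le C\sqrt q\,\|t\|_2 .$$

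Apply (C) to $T=\{(x^*(x_i))_{i\le n}:\|x^*\|\le1\}$, for which $\sup_{t\in T}\langle t,\varepsilon\rangle=S$. As $0\in T$, some $t^0\in T_2$ has $-t^0\in T_1$. Hence

$$\Big\|\sum_i\eta_ix_i\Big\|\le2\sup_{t\in T_1}\|t\|_1+\sup_{t\in T_2}\langle t-t^0,\eta\rangle .$$

By (C) and (D), $\|\Lambda(\varepsilon)\|_2\le C\,\mathbb ES$.

*Step* 2: *higher moments.* This step is in the spirit of Dilworth and Montgomery-Smith (1993). For $p\ge2$ let

$$B_p=\{y:\|y\|_\infty\le1,\ \|y\|_2\le\sqrt p\}.$$

Given $y\in B_p$, the density $\rho=\prod_i(1+y_i\varepsilon_i)$ satisfies $\mathbb E\rho\varepsilon_i=y_i$. Interpolation between $L_1$ and $L_2$ gives

$$\|\rho\|_{p/(p-1)}\le\|\rho\|_2^{2/p}=\prod_i(1+y_i^2)^{1/p}\le e .$$

By Hölder's inequality, $\|\sum y_ix_i\|\le e\|S\|_p$. The set $B_p$ is stable under coordinatewise multiplication by $f^{\mathcal I}$, so $\Lambda\le e\|S\|_p$ on $B_p$.

The sign vectors with $\Lambda\le2\mathbb E\Lambda(\varepsilon)$ have total probability at least $1/2$. Let $d(\cdot)$ be the Euclidean distance to their convex hull. Then $0$ is a median of $d(\varepsilon)$, and (B) gives $\|d(\varepsilon)\|_p\le C\sqrt p$. Write $\varepsilon=z+y$, where $z$ is the nearest point of the hull. Then $y\in(2+d(\varepsilon)/\sqrt p)B_p$. As $\Lambda$ is a seminorm,

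$$\Lambda(\varepsilon)\le2\mathbb E\Lambda(\varepsilon)+e\big(2+d(\varepsilon)/\sqrt p\big)\|S\|_p .$$

Together with Step 1 this gives an absolute constant $C_0$ such that

$$\|\Lambda(\varepsilon)\|_p\le C_0\|S\|_p,\qquad2\le p\le\infty.\tag{2.2}$$

*Step* 3: *tails.* We use a known passage from moments to tails; compare Asmar and Montgomery-Smith (1993). Assume that $S$ is not identically zero. The Kahane–Khintchine inequality, with its hypercontractive constant, gives $\|S\|_{2p}\le\sqrt3\,\|S\|_p$ for $p\ge2$. By the Paley–Zygmund inequality, Markov's inequality and (2.2),

$$\mathbb P\big(S\ge\tfrac12\|S\|_p\big)\ge(1-2^{-p})^23^{-p}\ge4^{-p}\ge\mathbb P\big(\Lambda(\varepsilon)>4C_0\|S\|_p\big).$$

It follows that

$$\mathbb P(\Lambda(\varepsilon)>8C_0s)\le16\,\mathbb P(S\ge s),\qquad s>0 .$$

Indeed, if $\|S\|_2\le2s<\|S\|_\infty$, choose $p$ with $\|S\|_p=2s$. For smaller $s$ the right-hand side is at least $1$, and for larger $s$ the left-hand side vanishes. Now apply (2.1). □

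NOTE 2.1. Let $x_{i\alpha}$, $i\le n$, belong to Hilbert spaces $H_\alpha$, where $\alpha$ ranges over a finite set. Apply Lemma 2.2 in the $\ell_\infty$-sum of the $H_\alpha$. The $\sigma_l$ are orthonormal and $\max_\alpha\mathbb E_\sigma\le\mathbb E_\sigma\max_\alpha$, so

$$\max_\alpha\max_{\mathcal I}\Big(\sum_l\frac1{L(l)}\Big\|\sum_{i\in I_l}\varepsilon_ix_{i\alpha}\Big\|^2\Big)^{1/2}\preceq C\max_\alpha\Big\|\sum_i\varepsilon_ix_{i\alpha}\Big\| .\tag{2.3}$$

Both sides are maxima of Hilbert norms. This is what allows (2.3) to be iterated.

LEMMA 2.3. *Let $a_{\mathbf i}$, $\mathbf i\in\{1,\dots,n\}^m$, belong to a Hilbert space $H$. Put $Z(A)=\sum_{\mathbf i\in A}\varepsilon_{\mathbf i}a_{\mathbf i}$, and define its variation norms using the norm of $H$. Then*

$$V_*(Z)\preceq C\|Z(\mathbb R^m)\|,\qquad V_2(Z)\preceq CL(n)^{m/2}\|Z(\mathbb R^m)\|.\tag{2.4}$$

*Moreover, for $p\ge2$,*

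$$\|V_2(Z)\|_p\le C\big(p+L(n)\big)^{m/2}\Big(\sum_{\mathbf i}\|a_{\mathbf i}\|^2\Big)^{1/2}.\tag{2.5}$$

PROOF. For $0\le k\le m$, put

$$W_k=\max_{\mathcal I^1,\dots,\mathcal I^k}\Big(\sum_{l_1,\dots,l_k}\frac{\|Z(I^1_{l_1}\times\dots\times I^k_{l_k}\times\mathbb R^{m-k})\|^2}{L(l_1)\cdots L(l_k)}\Big)^{1/2}.$$

Condition on all signs except $\varepsilon^k$. Then $W_{k-1}$ is a maximum of the form on the right of (2.3), with $\alpha=(\mathcal I^1,\dots,\mathcal I^{k-1})$, and $W_k$ is the corresponding left-hand side. Thus $W_k\preceq CW_{k-1}$, and so

$$W_m\preceq CW_0=C\|Z(\mathbb R^m)\| .$$

Clearly $V_2(Z)\le L(n)^{m/2}W_m$. To treat $V_*$, let $A_1,A_2,\dots$ be distinct cells of a grid. We may delete the cells that miss $\{1,\dots,n\}^m$, since this can only increase the weighted sum. On each axis, number the intervals in the order in which they first occur as a side of some $A_l$. The sides of $A_l$ then have numbers $l_1,\dots,l_m\le l$, so $L(l_1)\cdots L(l_m)\le L(l)^m$. Hence $V_*(Z)\le W_m$, which proves (2.4).

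We prove (2.5) for all $H$ by induction on $m$, the case $m=0$ being trivial. Let $Z^{(j)}$ be the measure of degree $m-1$ formed from the coefficients with $i_m=j$. Put

$$V'=V_2\big((Z^{(1)},\dots,Z^{(n)})\big),\qquad V''=V_2\Big(\sum_j\varepsilon_j^mZ^{(j)}\Big),$$

where the first measure takes values in $H^n$. For $y\in\mathbb R^n$ and a grid with cells $A\times J$,

$$\sum_{A,J}\Big\|\sum_{j\in J}y_jZ^{(j)}(A)\Big\|^2\le\|y\|_2^2\sum_A\sum_j\|Z^{(j)}(A)\|^2 .$$

So $V_2(Z)$ is a convex $V'$-Lipschitz function of $\varepsilon^m$. Write $\mathbb E_m$ for expectation in $\varepsilon^m$. By (2.3), $\mathbb E_mV_2(Z)\le CL(n)^{1/2}\mathbb E_mV''$. Hence (B) gives

$$\big(\mathbb E_mV_2(Z)^p\big)^{1/p}\le CL(n)^{1/2}\,\mathbb E_mV''+C\sqrt p\,V' .$$

Take the $L_p$ norm in the remaining signs. By Minkowski's inequality and the induction hypothesis, both $\mathbb E_mV''$ and $V'$ have norm at most $C(p+L(n))^{(m-1)/2}(\sum\|a_{\mathbf i}\|^2)^{1/2}$. This proves (2.5). □

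The next lemma connects $R_n$ with the random measure

$$\zeta_n=\sum_{\mathbf i\in D_n}\varepsilon_{\mathbf i}h(\mathbf X_{\mathbf i})\,\delta_{\mathbf X_{\mathbf i}},$$

whose total mass is $Z_n$. Let $\pi_k$ be the operator that subtracts from a kernel its $F$-integral in the $k$th variable, and put $\pi=\pi_1\cdots\pi_m$. Then $R_n(A)=\sum_{\mathbf i\in D_n}\pi(h1_A)(X_{i_1},\dots,X_{i_m})$.

LEMMA 2.4. *For $V=V_*$ and for $V=V_2$, we have $\max_{k\le n}V(R_k)\preceq CV(\zeta_n)$.*

PROOF. By monotone convergence we may restrict $V$ to finitely many grids. Then $\max_kV(R_k)$ is a norm of $\sum_{\mathbf i\in D_n}\pi g_{\mathbf i}(X_{i_1},\dots,X_{i_m})$, for the finite-dimensional kernels

$$g_{\mathbf i}=\big(h1_A1_{\{\mathbf i\in D_k\}}\big)_{A,k}.$$

Decouple this sum by (A). Next use the symmetrization inequality $\|\sum(\xi_i-\mathbb E\xi_i)\|\preceq2\|\sum\varepsilon_i\xi_i\|$ for independent summands, conditionally in each of the $m$ samples. This gives

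$$\max_{k\le n}V(R_k)\preceq C\max_{k\le n}V(\zeta_k).$$

The last maximum is at most the maximum, over $k_1,\dots,k_m\le n$, of the norm $V$ of the part of $\zeta_n$ with $i_1\le k_1,\dots,i_m\le k_m$. Lévy's inequality in $\varepsilon^j$ and (2.1) remove the maximum over $k_j$ at the cost of a factor $2$. Do this for $j=1,\dots,m$. □

PROOF OF THEOREM 1.1. (a) Condition on the $m$ samples, and relabel each of them, together with its signs, in nondecreasing order. Disjoint real intervals then select disjoint intervals of labels. So $V(\zeta_n)\le V(Z)$ for $V=V_*,V_2$, where $Z$ is the measure of Lemma 2.3 for the relabeled array $h(\mathbf X_{\mathbf i})1_{\{\mathbf i\in D_n\}}$. Its total mass is $Z_n$. Now combine (2.4) with Lemma 2.4.

(b) Suppose that integrable functions $\psi_1,\dots,\psi_n$ vanish outside a set $E$ with $F(E)\le1/2$. We first show that

$$\Big|\sum_i\varepsilon_i\psi_i(X_i)\Big|\preceq4\Big|\sum_i\big(\psi_i(X_i)-\mathbb E\psi_i(X_i)\big)\Big| .\tag{2.6}$$

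Let $(X_i')$ be an independent copy of the sample. Then

$$(1-F(E))\sum_i\varepsilon_i\psi_i(X_i)=\mathbb E'\sum_i\varepsilon_i\big(\psi_i(X_i)-\psi_i(X_i')\big)1_{\{X_i'\notin E\}} .$$

In the order $\preceq$, Jensen's inequality removes $\mathbb E'$, the contraction principle removes the indicators, and symmetry removes the signs. What remains is a difference of two copies of the centered sum. This proves (2.6).

For $Q\in\mathcal Q$, let $Q^s$ be the union of the cells obtained from $Q$ by permuting coordinates, and let $E$ be the union of the sides of $Q$. Then $F(E)\le1/2$, and $g=h1_{Q^s}$ is symmetric and vanishes outside $E^m$. Centering $g$ in other variables preserves its vanishing for $x_k\notin E$. We may therefore apply (2.6) conditionally in each of the $m$ samples. Together with the reverse inequality in (A), this gives

$$\Big|\sum_{\mathbf i\in D_n}\varepsilon_{\mathbf i}g(\mathbf X_{\mathbf i})\Big|\preceq4^m\Big|\sum_{\mathbf i\in D_n}\pi g(\mathbf X_{\mathbf i})\Big|\preceq C|R_n(Q^s)|\le C\,m!\,M_n .$$

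The distinct sets $Q^s$ partition $\mathbb R^m$, and there are at most $(2m)^m$ of them. Summing over them gives $|Z_n|\preceq CM_n$. □

PROOF OF COROLLARY 1.1. Conditionally on the samples, $m$ applications of the inequalities of Khintchine and Minkowski bound the $L_p$ norm of $Z_n$ by $p^{m/2}(\sum h(\mathbf X_{\mathbf i})^2)^{1/2}$ when $p\ge2$. The triangle inequality in $L_{p/2}$ then gives $\|Z_n\|_p\le p^{m/2}|D_n|^{1/2}\|h\|_p$. For $p\le2$, the conditional norm is at most $(\sum h(\mathbf X_{\mathbf i})^2)^{1/2}\le(\sum|h(\mathbf X_{\mathbf i})|^p)^{1/p}$, so $\|Z_n\|_p\le|D_n|^{1/p}\|h\|_p$. Apply (1.3). □

NOTE 2.2. To verify (1.2), let $V_*(\mu)=1$, and let $\Delta_1\ge\Delta_2\ge\cdots$ be the values $|\mu(A)|$ on the cells of a grid. Then $l\Delta_l^2\le L(l)^m$. With $\beta=(r-2)/(2r)$, we get

$$\sum_l\Delta_l^r\le\sup_lL(l)^m\Delta_l^{r-2}\le\sup_l\big(L(l)^{m/2}l^{-\beta}\big)^r .$$

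Since $L(l)\le1+\ln(1/\beta)+\beta\ln l$ and $\beta<1/2$, inequality (1.2) follows.

For Theorem 1.2(b) we need two lemmas on the uniform empirical process. They follow the idea, used by Taylor (1972), Qian (1998) and Lewko and Lewko (2015), of classifying intervals by the size of their increments. In these lemmas $F$ is uniform on $(0,1]$. Put

$$\nu_n=\sum_{i\le n}(\delta_{X_i}-F),\qquad\ell_n=(2nL(n))^{1/2},\qquad e_n(I)=\big(|\nu_n(I)|-\ell_n|I|^{1/2}\big)_+ .$$

For $0<\delta\le1$ and an interval $J\subset(0,1]$, define

$$G_n^\delta=\sup\Big(\sum_le_n(I_l)^2\Big)^{1/2},\qquad H_n^\delta(J)=\sup\Big(\sum_l\nu_n(I_l)^2\Big)^{1/2}.$$

Both suprema extend over disjoint subintervals of $(0,1]$ of length at most $\delta$. In the second, the intervals must lie in $J$, and there may be at most $\sqrt n$ of them. We omit $\delta$ when it equals $1$.

If $Y_J$ is the number of the first $n$ observations in $J$, then Lemma 2.4 with $m=1$ and Lemma 2.1 give

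$$\mathbb EV_2(1_J\nu_n)^2\le C\,\mathbb E\big[Y_JL(Y_J)\big].\tag{2.7}$$

LEMMA 2.5. *We have $\mathbb EG_n=o(\ell_n)$. Also, for fixed $\delta$ and $J$,*

$$\liminf_{n\to\infty}\mathbb EH_n^\delta(J)/\ell_n\ge|J|^{1/2}.$$

PROOF. Let $n$ be large, write $L=L(n)$, and let $j_0$ be the largest integer with $n2^{-j_0}\ge L^2$. An interval of length at most $2^{-j_0}$ meets at most two dyadic intervals of length $2^{-j_0}$. Apply (2.7) to these dyadic intervals, using $L(y)\le Cy^{1/4}$ for $y\ge1$. The expected contribution of all such short intervals to $G_n^2$ is at most

$$C2^{j_0}(n2^{-j_0})^{5/4}\le CnL^{1/2}.$$

Now fix an integer $K\ge8$ and a scale $0\le j<j_0$. Cut $(0,1]$ into $K2^j$ equal pieces $c$, and put $\omega(c)=\sup_{I\subset c}|\nu_n(I)|$. For every interval $I$ and $x>0$,

$$\mathbb P\big(|\nu_n(I)|>\sqrt{2n|I|x}+x\big)\le2e^{-x},\qquad\mathbb P\big(\omega(c)>4\sqrt{2n|c|x}+4x\big)\le2e^{-x}.$$

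The first bound is Bernstein's inequality. The second follows from the same exponential moment estimate and Doob's inequality for the martingale $\nu_n((0,s])/(1-s)$, $s\le|c|$. Set

$$\alpha(I)=\big(|\nu_n(I)|-\ell_n|I|^{1/2}-L\big)_+,\qquad\beta(c)=\big(\omega(c)-4\ell_n|c|^{1/2}-4L\big)_+ .$$

Taking $x=L+y$ and integrating over $y>0$, we find, for $|I|\le2^{-j}$,

$$\mathbb E\alpha(I)^2+\mathbb E\beta(c)^2\le Cn2^{-j}e^{-L}.$$

Suppose $2^{-j-1}<|I|\le2^{-j}$, and let $I'$ be the nonempty union of the pieces contained in $I$. The rest of $I$ lies in at most two pieces $c_1,c_2$. Since $n|I|\ge L^2$,

$$e_n(I)\le\big(12K^{-1/2}+9L^{-1/2}\big)\ell_n|I|^{1/2}+\alpha(I')+\beta(c_1)+\beta(c_2).$$

There are at most $K^22^j$ possible intervals $I'$. In a disjoint family at this scale, each $I'$ occurs at most once and each piece $c$ at most twice. Thus the sum of the squares of the $\alpha$- and $\beta$-terms is bounded, uniformly over families, by a variable of mean at most $CK^2ne^{-L}$. There are $j_0\le2e^L$ scales. Since the lengths of disjoint intervals add up to at most $1$, we obtain

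$$\mathbb EG_n\le\big(12K^{-1/2}+9L^{-1/2}\big)\ell_n+CK\sqrt n+C\sqrt n\,L^{1/4}.$$

Let $n\to\infty$ and then $K\to\infty$. This proves the first assertion.

For the second, fix $0<\theta<1$ and an integer $b\ge2$ so large that

$$\theta'=\theta(1+b^{-1/2})(1-1/b)^{-1/2}<1 .$$

Consider the $b$-adic intervals with length in $[n^{-1/2},n^{-1/4}]$. Call such an interval *rich* if $|\nu_n(I)|\ge\theta\ell_n|I|^{1/2}$. The intervals containing a given point form a chain $I_1\supset\dots\supset I_s$, with $s$ of order $\ln n$. Put $A_j=I_j\setminus I_{j+1}$. If no member of the chain is rich, then

$$\nu_n(A_j)\le\theta'\ell_n|A_j|^{1/2}\qquad\text{for all }j<s .$$

By the Berry–Esseen theorem, whose error here is $O(n^{-1/4})$, each of these inequalities fails with probability at least $(\ln n)^{-\theta'}$ for large $n$. The $A_j$ are disjoint. Mallows (1968) showed that the joint distribution function of multinomial counts is at most the product of the marginal distribution functions. So the point lies in no rich interval with probability at most

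$$\big(1-(\ln n)^{-\theta'}\big)^{s-1}\longrightarrow0 .$$

By Fubini's theorem, the maximal rich intervals cover all of $(0,1]$ except a set of length $o_{\mathbb P}(1)$. They are disjoint, and there are at most $\sqrt n$ of them. Those contained in $J$ have total length $|J|-o_{\mathbb P}(1)$. Hence $H_n^\delta(J)^2\ge\theta^2\ell_n^2(|J|-o_{\mathbb P}(1))$. Take square roots and expectations, and let $\theta\uparrow1$. □

Finkelstein's (1971) law of the iterated logarithm implies that, almost surely, there are functions $\phi_n$ in the unit ball of $L_2(0,1]$ with

$$\kappa_n:=\sup_I\Big|\nu_n(I)-\ell_n\int_I\phi_n\Big|=o(\ell_n).\tag{2.8}$$

In particular, $e_n(I)\le\kappa_n$ for every interval $I$.

LEMMA 2.6. *Almost surely $G_n=o(\ell_n)$. For each fixed $J$, almost surely $\liminf_nH_n(J)/\ell_n\ge|J|^{1/2}$.*

PROOF. We use Theorem 1.4 of Talagrand (1996). Let $Y=\sup_f\sum_{i\le n}f(X_i)$ over a countable class with $|f|\le u$ and $\mathbb E\sup_f\sum_if(X_i)^2\le v$. Then

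$$\mathbb P(|Y-\mathbb EY|\ge t)\le C\exp\Big(-\frac t{Cu}\ln\Big(1+\frac{tu}v\Big)\Big).$$

By duality, $G_n^\delta$ and $H_n^\delta(J)$ have this form, with $f=\sum_lc_l1_{I_l}-a$ and $\sum_lc_l^2\le1$. For $H_n^\delta(J)$ the constant is $a=\sum_lc_l|I_l|$. For $G_n^\delta$ one adds $n^{-1}\ell_n\sum_l|c_l||I_l|^{1/2}$ to it.

For fixed $\delta$ and large $n$ we have $|a|\le2\sqrt\delta$. Also, by (2.7),

$$\mathbb E\sup_{|I|\le\delta}Y_I\le n\delta+\mathbb EV_2(\nu_n)\le2n\delta .$$

So we may take $u=3$ and $v=12n\delta$. For a suitable absolute constant $C_1$ and large $n$, each of the two variables therefore differs from its mean by more than $C_1\sqrt\delta\,\ell_n$ with probability at most $Ce^{-4L(n)}$.

These probabilities are summable along $n_k=\lfloor e^{\sqrt k}\rfloor$. Moreover,

$$G_n\le G_n^\delta+\delta^{-1/2}\kappa_n,\qquad H_n(J)\ge H_n^\delta(J).$$

Apply the Borel–Cantelli lemma, Lemma 2.5 and (2.8), and let $\delta\downarrow0$ along a sequence. This proves both assertions along $(n_k)$.

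To fill the gaps, put $d_k=n_{k+1}-n_k=o(n_k)$. The sequence $V_2(\nu_n-\nu_{n_k})$, $n_k\le n\le n_{k+1}$, is a submartingale. By (2.7), its last term has mean at most $C(d_kL(n_k))^{1/2}$ for large $k$. That term changes by at most $2$ when one observation is replaced. The exponential moment bound for bounded differences [McDiarmid (1989)] and Doob's inequality show that the maximum exceeds this mean by more than $t$ with probability at most $e^{-t^2/(2d_k)}$. Taking $t^2=8d_kL(n_k)$, we conclude that the maximum is $o(\ell_{n_k})$ almost surely.

Finally, for $n_k\le n\le n_{k+1}$,

$$G_n\le G_{n_k}+V_2(\nu_n-\nu_{n_k}),\qquad H_n(J)\ge H_{n_k}(J)-V_2(\nu_n-\nu_{n_k}).$$

As $\ell_{n_{k+1}}/\ell_{n_k}\to1$, the lemma follows. □

PROOF OF THEOREM 1.2. (a) Here $F$ is arbitrary. Assume $\|h\|_2=1$, and put $b_n=(nL(n))^{m/2}$. For $n=2^j\ge m$, let

$$\tau_j^2=n^{-m}\sum h(\mathbf X_{\mathbf i})^2,$$

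the sum extending over all multiindices with distinct entries at most $n$. Write $V_2(\zeta_n)=b_n\xi_j\tau_j$, with $\xi_j=0$ if $\tau_j=0$.

Relabel the samples as in the proof of Theorem 1.1(a), and apply (2.5) with $p=2L(n)$. This gives $\mathbb E_\varepsilon\xi_j^p\le K^p$, where $K$ depends only on $m$. Consequently,

$$\mathbb E_\varepsilon\xi_j\le K,\qquad\mathbb E_\varepsilon\big[\xi_j1_{\{\xi_j>eK\}}\big]\le eKe^{-p}=O(j^{-2}).\tag{2.9}$$

Let $\tau_j'$ be the copy of $\tau_j$ formed from the indices in $(2^j,2^{j+1}]$. These copies are independent. Let $\bar U_n$ be the average of $h(\mathbf X_{\mathbf i})^2$ over all multiindices with distinct entries at most $n$. It is a U-statistic in the i.i.d. vectors $(X_i^1,\dots,X_i^m)$, hence a reverse martingale with mean $1$. Since $(\tau_j')^2\le2^m\bar U_{2^{j+1}}$, Doob's inequality gives

$$\mathbb P\Big(\sup_j\tau_j'>t\Big)\le2^mt^{-2}.$$

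For $t\ge t_0=2^{(m+1)/2}$ the right-hand side is at most $1/2$. Independence then yields $\sum_j\mathbb P(\tau_j>t)\le2^{m+1}t^{-2}$. Integrating, we get

$$\sum_j\mathbb E\big[\tau_j1_{\{\tau_j>t_0\}}\big]<\infty.\tag{2.10}$$

Now

$$(\xi_j\tau_j-eKt_0)_+\le\xi_j\tau_j1_{\{\xi_j>eK\}}+\xi_j\tau_j1_{\{\tau_j>t_0\}} .$$

By (2.9), (2.10) and $\mathbb E\tau_j\le1$, the expectations of these variables are summable. Apply Lemma 2.4 with a function of the form $\Phi(x)=(x-a)_+$. For a suitable $C$ we obtain

$$\sum_j\mathbb E\Big(b_{2^j}^{-1}\max_{k\le2^j}V_2(R_k)-C\Big)_+<\infty .$$

The variables under the expectation therefore tend to zero almost surely. Since $b_{2n}/b_n$ is bounded, (a) follows.

(b) The quantile function of a continuous $F$ is strictly increasing, so the quantile transformation preserves the variation norms. We may thus take $F$ uniform. The measure $R_n$ is linear in $h$, and both variations in the statement are seminorms dominated by $V_2$. By (a), it suffices to treat a dense set of kernels in $L_2$. So fix $N$, and let $h$ be constant on all products of the intervals $J_s=((s-1)/N,s/N]$, $1\le s\le N$.

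We first replace $R_n$ by $h\,\nu_n^{\otimes m}$. By inclusion–exclusion over coinciding indices, their difference is $h$ times a fixed linear combination of measures

$$\bigotimes_{S\in\mathcal P}\ \sum_{i\le n}(\delta_{X_i}-F)^{\otimes S}.$$

Here $\mathcal P$ is a partition of $\{1,\dots,m\}$ with at least one block that is not a singleton. A singleton factor has square variation $V_2(\nu_n)\le\ell_n+G_n=O(\ell_n)$, by Lemma 2.6. A factor with $|S|\ge2$ has total variation at most $2^{|S|}n=o(\ell_n^{|S|})$. The norm $V_2$ is submultiplicative on product measures, and $V_2(h\mu)\le N^m\|h\|_\infty V_2(\mu)$. Therefore, almost surely,

$$V_2\big(R_n-h\,\nu_n^{\otimes m}\big)=o(\ell_n^m).\tag{2.11}$$

For the lower bound, choose in each $J_s$ a family of intervals that nearly attains $H_n(J_s)$, and use the union of these families on every axis. For large $n$ this grid has at most $(N\sqrt n)^m\le n^m$ cells. The sum of the squares of $h\,\nu_n^{\otimes m}$ over its cells can be made arbitrarily close to

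$$\sum_{s_1,\dots,s_m}h_{s_1\dots s_m}^2\prod_{k=1}^mH_n(J_{s_k})^2,$$

where the $h_{s_1\dots s_m}$ are the values of $h$. By Lemma 2.6, this is at least $(\|h\|_2^2-o(1))\ell_n^{2m}$.

For the upper bound, let $\mathcal H$ be the span of the functions $1_{J_s}$ in $L_2(0,1]$. For a finite family $\mathcal J$ of disjoint intervals, define

$$T_{\mathcal J}:\mathcal H\to\ell_2(\mathcal J),\qquad T_{\mathcal J}g=\Big(\int_Ig\,d\nu_n\Big)_{I\in\mathcal J}.$$

If $I$ lies within one $J_s$, then

$$\Big|\int_Ig\,d\nu_n\Big|\le\ell_n\|g1_I\|_2+\|g\|_\infty e_n(I).$$

Fewer than $N$ intervals of $\mathcal J$ do not lie within one $J_s$. For each of them, (2.8) gives

$$\Big|\int_Ig\,d\nu_n\Big|\le\ell_n\|g1_I\|_2+N\|g\|_\infty\kappa_n .$$

Since $\|g\|_\infty\le\sqrt N\,\|g\|_2$, we obtain, uniformly in $\mathcal J$,

$$\|T_{\mathcal J}\|\le\ell_n+\sqrt N\,G_n+N^2\kappa_n=(1+o(1))\ell_n .$$

On the grid formed from $\mathcal J^1,\dots,\mathcal J^m$, the array of values of $h\,\nu_n^{\otimes m}$ is $(T_{\mathcal J^1}\otimes\dots\otimes T_{\mathcal J^m})h$. Operator norms multiply under Hilbert space tensor products. Hence

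$$V_2\big(h\,\nu_n^{\otimes m}\big)\le(1+o(1))\,\ell_n^m\|h\|_2 .$$

Together with the lower bound and (2.11), this proves both assertions of (b). □

PROOF OF COROLLARY 1.2. Use only grids with at most $n^m$ cells. Theorem 1.2(b) gives, almost surely,

$$V_w(R_n)^2\ge(1-o(1))\,\|h\|_2^2\,\frac{(2nL(n))^m}{w(n^m)} .$$

Since $L(n^m)\sim L(n)$, we have $w(n^m)=o(L(n)^m)$, and the assertion follows. □

## REFERENCES

ADAMCZAK, R. (2006). Moment inequalities for U-statistics. *Ann. Probab.* **34** 2288–2314.

ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

ARCONES, M. A. and GINÉ, E. (1995). On the law of the iterated logarithm for canonical U-statistics and processes. *Stochastic Process. Appl.* **58** 217–245.

ASMAR, N. H. and MONTGOMERY-SMITH, S. (1993). On the distribution of Sidon series. *Ark. Mat.* **31** 13–26.

BEDNORZ, W. (2016). Bounds for stochastic processes on product index spaces. arXiv:1601.08053.

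BEDNORZ, W. and LATAŁA, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180** 1167–1203.

DE LA PEÑA, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* **20** 1877–1892.

DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

DILWORTH, S. J. and MONTGOMERY-SMITH, S. J. (1993). The distribution of vector-valued Rademacher series. *Ann. Probab.* **21** 2046–2052.

DUDLEY, R. M. (1992). Fréchet differentiability, p-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

FINKELSTEIN, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** 607–615.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

LÉPINGLE, D. (1976). La variation d'ordre p des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36** 295–316.

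LEWKO, A. and LEWKO, M. (2015). An exact asymptotic for the square variation of partial sum processes. *Ann. Inst. H. Poincaré Probab. Statist.* **51** 1597–1619.

MALLOWS, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422–424.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

MINSKER, S. and YAO, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

NOLAN, D. and POLLARD, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15** 780–799.

PISIER, G. and XU, Q. (1988). The strong p-variation of martingales and orthogonal series. *Probab. Theory Related Fields* **77** 497–514.

QIAN, J. (1998). The p-variation of partial sum processes and the empirical process. *Ann. Probab.* **26** 1370–1383.

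SHERMAN, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* **22** 439–459.

STUTE, W. (1994). U-statistic processes: a martingale approach. *Ann. Probab.* **22** 1725–1744.

TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

TALAGRAND, M. (1988). An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Amer. Math. Soc.* **104** 905–909.

TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

TAYLOR, S. J. (1972). Exact asymptotic estimates of Brownian path variation. *Duke Math. J.* **39** 219–241.

VAN NEERVEN, J. and WEIS, L. (2009). Vector measures of bounded γ-variation and stochastic integrals. In *Vector Measures, Integration and Related Topics.* Birkhäuser, Basel.
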